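# A square-root law for the information gained from loops in pairwise models of neural activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large neural populations can be described by maximum entropy models that match a sparse network of pairwise correlations. Carcamo and Lynn extended exactly solvable models of this kind from trees to generalized series-parallel (GSP) networks, which contain loops. Here we determine how large the gain from loops can be. For $N$ binary neurons with arbitrary firing rates, the best GSP network captures at most $O(\sqrt N)$ times the information of the best tree, and this order is attained. The bound comes from an inequality for triplets: the synergy of a pairwise maximum entropy model is at most a constant times the geometric mean of its two largest mutual informations. When firing rates are bounded away from zero and one, the same ceiling holds for all networks of bounded degeneracy, including planar networks and those of bounded treewidth. In that setting, raising the treewidth by one can gain a factor of order $\sqrt N$, yet any fixed number of such steps gains no higher order. Finally, the greedy algorithm for GSP networks never does worse than the best tree, but it can miss the optimum by a factor of order $\sqrt N$, even when the data come from an Ising model on a GSP network.

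## Introduction

Correlations between pairs of neurons can account for much of the structure in collective activity [1]. In large populations only a few of these correlations can be included in a model, and the minimax entropy principle selects those that carry the most information [2, 3]. Among trees, this selection problem has an exact solution [4, 5]. Carcamo and Lynn went beyond trees by solving the maximum entropy problem on GSP networks and growing such networks greedily [6]. In mouse visual cortex, the loops raised the captured information from about 9% to about 11% of the independent entropy [3, 6]. A GSP network has about twice as many edges as a tree, so one might expect it to capture at most twice the information. How much can loops actually add?

Existing results cover special regimes. For weak correlations, expansions give the information to leading order as a sum of pairwise mutual informations [7–9]. For ferromagnetic models, Ruozzi's bound on the Bethe partition function [10] implies that this sum is an upper bound. Frustrated triplets can exceed it [6, 11, 12]. Outside binary pairwise models there is no limit at all. Parity constraints carry information that no tree detects [13], and three Gaussian variables can carry unbounded information while their pairwise informations stay bounded. To our knowledge, the largest possible gain has not been determined for binary pairwise models.

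Here we show that it grows as the square root of the population size. First, we bound the synergy of an arbitrary triplet, which gives the sharp order for GSP networks at all firing rates. Second, for rates bounded away from zero and one, we show that no network of bounded degeneracy exceeds this order. Third, we determine the worst-case performance of the greedy algorithm up to a constant factor. All proofs are given in Materials and Methods.

## Information in a Network of Correlations

Let $P$ be a distribution over $\bm x\in\{0,1\}^N$, with firing rates $p_i=\langle x_i\rangle$, covariances $c_{ij}$, and mutual informations $I_{ij}$, measured in nats. A distribution $Q$ *matches* $P$ on a network $G$ if it has the same rates and the same covariances on the edges of $G$. The information captured by $G$ is the entropy drop from the independent model to the maximum entropy model,

$$I_G=S_{\rm ind}-S_G=\min_{Q\text{ matching on }G}D_{\rm KL}\Big(Q\,\Big\|\prod_iP_i\Big).\tag{1}$$

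We compare it with the pairwise sum $W_G=\sum_{(ij)\in G}I_{ij}$. On a forest the two are equal [4]. We write $I_{\rm tree}$ for the maximum over trees.

A GSP network is grown from one root edge by repeatedly joining a new neuron $i$ to both ends of an existing edge $(jk)$. In graph theory these networks are called 2-trees. Their information decomposes as [6]

$$I_G=I_{\rm root}+\sum_i\Delta S(i|jk),\tag{2}$$

$$\Delta S(i|jk)=\min_Q I_Q(x_i;x_j,x_k)=I_{ij}+I_{ik}+{\rm Syn}(i,j,k),\tag{3}$$

where $Q$ matches $P$ on the triangle and ${\rm Syn}$ is the synergy, which is symmetric in the three neurons. We write $I_{\rm GSP}$ for the maximum of $I_G$ over GSP networks.

More generally, a network is *$d$-degenerate* if its neurons can be ordered so that each has at most $d$ earlier neighbors. GSP networks have $d=2$, planar networks have $d\le5$, and networks of treewidth $k$ have $d\le k$. A $d$-degenerate network is a union of $d$ forests, so

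$$W_G\le d\,I_{\rm tree}.\tag{4}$$

For a GSP network, any gain beyond a factor of two must therefore come from synergy.

## Limits on Synergy

Consider two neurons that disagree only with a small probability $\varepsilon$. Let a third neuron copy the first when they disagree and fire at random otherwise. Its covariances with the other two are of order $\varepsilon$, so its mutual informations are of order $\varepsilon^2$. However, those covariances can be matched only by making the third neuron deterministic on the rare event, which costs an entropy of order $\varepsilon$. This is a binary version of suppression in linear regression [12, 14].

Our first result shows that no triplet amplifies its pairwise information by a higher order, however rarely its neurons fire.

**Theorem 1.** *There is an absolute constant $C$ such that any three binary variables satisfy*

$$\Delta S(i|jk)\le C\big(s+\sqrt{s\,I_{jk}}\big),\qquad s=I_{ij}+I_{ik}.\tag{5}$$

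*In particular, ${\rm Syn}\le4C\sqrt{I_1I_2}$, where $I_1$ and $I_2$ are the two largest pairwise mutual informations. Moreover, $\Delta S(i|jk)\le(\kappa+o(1))\sqrt s$ as $s\to0$, uniformly over all triplets, where*

$$\kappa=\max_{0<p<1}\sqrt{\frac p{1-p}}\,\ln\frac1p\approx0.805.$$

## Loops versus Trees

The strongly correlated pair in the example contributes its own information only once, but it can lend synergy to every neuron attached to it. With $N$ such neurons, a GSP network captures information of order $1+N\varepsilon$, while a tree captures order $1+N\varepsilon^2$. The ratio peaks at $\varepsilon\sim N^{-1/2}$. Theorem 1 shows that this is the extreme case.

**Theorem 2.** *The following statements hold for arbitrary firing rates.*

*(i) Every GSP network of maximum degree $D$ satisfies $I_G\le C\sqrt D\,W_G\le2C\sqrt D\,I_{\rm tree}$, for an absolute constant $C$.*

*(ii) Over all distributions of $N$ neurons with $I_{\rm tree}>0$,*

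$$\sup\frac{I_{\rm GSP}}{I_{\rm tree}}=\Theta(\sqrt N).$$

*(iii) The supremum of $I_G/N$, over all $N$, all distributions, and all GSP networks with $W_G/N\le\iota$, is $(\kappa+o(1))\sqrt\iota$ as $\iota\to0$.*

Part (i) says that a large gain requires hubs of high degree. Part (iii) gives the exact leading behavior of the information available from weak pairwise dependencies. It is approached when the neurons attached to the hubs fire with probability near $0.20$.

## Beyond Series-Parallel Networks

If one layer of loops can amplify information, several layers might amplify it repeatedly. For rates bounded away from zero and one, the order of the gain does not increase.

**Theorem 3.** *Fix $d\ge1$ and $0<p_0\le1/2$. There is a constant $C=C(d,p_0)$ such that, whenever all rates lie in $[p_0,1-p_0]$, every $d$-degenerate network of maximum degree $D$ satisfies*

$$I_G\le C\sqrt D\,W_G\qquad\text{and}\qquad I_G\le C\sqrt{N\,W_G}.$$

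*In particular, $I_G\le Cd\sqrt N\,I_{\rm tree}$.*

The theorem places no restriction on the signs or strengths of the interactions, and it covers networks for which no exact solution is known. Richer networks can nevertheless capture structure that simpler ones miss.

**Theorem 4.** *Fix $k\ge2$. For every large $N$ there is a distribution with rates in $[\frac1{2k},1-\frac1{2k}]$ for which a network of treewidth $k$ captures information $\Omega(\sqrt N)$, while every $(k-1)$-degenerate network captures $O_k(1)$.*

Let $I^{(k)}$ be the largest information among networks of treewidth at most $k$, so that $I^{(1)}=I_{\rm tree}$ and $I^{(2)}=I_{\rm GSP}$. Together, Theorems 3 and 4 give

$$\sup\frac{I^{(k)}}{I^{(j)}}=\Theta(\sqrt N)\qquad\text{for all fixed }1\le j<k.\tag{6}$$

The supremum is over distributions with $I_{\rm tree}>0$ and rates in $[p_0,1-p_0]$, for any fixed $0<p_0\le1/(2k)$. Thus one step in treewidth can gain the same order as all the steps from $1$ to $k$ combined.

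Degeneracy cannot be replaced by a bound on the total number of edges. Let an even number $n\sim\sqrt N$ of neurons be uniform over the states in which exactly half are active, and let the others be independent fair coins. The complete network on those $n$ neurons forces the constraint and captures $\sim\frac12\ln n$, while $I_{\rm tree}\sim1/(2n)$. Fewer than $N$ edges then gain a factor of order $\sqrt N\ln N$.

## Performance of the Greedy Algorithm

The algorithm of Ref. [6] starts from the pair with the largest mutual information and repeatedly makes the attachment with the largest $\Delta S$. On randomly generated GSP models it recovered more than 98% of the information [6]. We write $I_{\rm greedy}$ for the information in its output.

**Theorem 5.** *For every distribution and every way of breaking ties,*

$$I_{\rm tree}\le I_{\rm greedy}\le I_{\rm GSP}\le C\sqrt N\,I_{\rm greedy},$$

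*with $C$ an absolute constant. For every large $N$, there is an Ising model with finite parameters on a GSP network for which $I_{\rm GSP}=\Omega(\sqrt N)$ and every greedy run gives $I_{\rm greedy}=O(1)$.*

In the example, two hubs are almost identical, but each is predicted slightly better by its own pair of partners. The algorithm attaches each hub to its partners. It never creates the edge between the hubs, on which almost all of the information depends.

## Discussion

Loops can add far more information than their number of edges suggests, and the largest possible gain follows a square-root law. Among networks of bounded degeneracy, with rates bounded away from zero and one, the exactly solvable networks of Carcamo and Lynn already reach the largest order of gain over trees.

A large gain requires both hubs and frustration. Hubs are needed by Theorem 2(i). Frustration is needed because a ferromagnetic model has $I_G\le W_G$ [10], which limits a GSP network to twice the information of the best tree. The modest gain in visual cortex, where the inferred interactions are almost all positive [6], is consistent with this picture.

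The loss in Theorem 5 is specific to the greedy rule. For clique weights whose total increases under the addition of edges, the algorithm of Karger and Srebro finds a triangulated network of treewidth $k$ within a factor $8^kk!(k+1)!$ of the optimum [13, 15]. Mutual informations on edges and synergies on triangles are such weights for $k=2$.

Our results concern exact statistics and do not address sampling error. Apart from $\kappa$, the constants are not optimized, so they give no useful numerical bound for current recordings. We also do not know whether the $\sqrt N$ ceiling of Theorem 3 holds without the condition on firing rates.

## Materials and Methods

### Responses

A *response* of neuron $i$ to a set $B$ is a function $f(\bm x_B)\in[0,1]$ with $\langle f\rangle=p_i$ and $\langle fx_j\rangle=\langle x_ix_j\rangle$ for all $j\in B$. Letting $i$ fire with probability $f$ reproduces these statistics. The resulting information between $x_i$ and $\bm x_B$ is the average of the Bernoulli divergence

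$$D_{\rm KL}(f\|p_i)\le\frac{(f-p_i)^2}{p_i(1-p_i)}.\tag{7}$$

**Lemma 1.** *Suppose that $|B|$ is bounded, the eigenvalues of the covariance matrix $\Sigma$ of $\bm x_B$ are bounded away from zero, $p_i$ is bounded away from $0$ and $1$, and $c_{ij}=O(\varepsilon)$ for $j\in B$. For small $\varepsilon$, there is a response with $|f-p_i|=O(\varepsilon)$. If $B=\{j,k\}$, then $\Delta S(i|jk)=O(\varepsilon^2)$.*

*Proof.* Take $f=p_i+\sum_{j,l\in B}c_{ij}(\Sigma^{-1})_{jl}(x_l-p_l)$ and apply Eqs. (3) and (7). ∎

We also use Pinsker's inequality in the form $I_{ij}\ge8c_{ij}^2$.

### Triplet Inequality

Here we prove Eq. (5), with $\lesssim$ hiding absolute constants. Define

$$\Psi(m,\delta)=|\delta|\ln(1+|\delta|/m),\qquad m>0.$$

This function is homogeneous of degree one, increasing in $|\delta|$, and decreasing in $m$. By concavity of the logarithm, rescaling either argument by a constant changes it by at most a constant factor. Hence $\Psi(m,\delta+\delta')\lesssim\Psi(m,\delta)+\Psi(m,\delta')$.

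For $u\ge-1$, the quantity $(1+u)\ln(1+u)-u$ lies between $\frac12\Psi(1,u)$ and $2\Psi(1,u)$. Summing over states gives

$$\tfrac12\sum\Psi(\mu,\mu'-\mu)\le D_{\rm KL}(\mu'\|\mu)\le2\sum\Psi(\mu,\mu'-\mu).\tag{8}$$

Write $x,y,z$ for $x_i,x_j,x_k$. If one of them is constant, then $\Delta S=s$. Otherwise, flip variables so that their rates $p,q,r$ lie in $(0,\frac12]$. Put $c_y=c_{ij}$, $c_z=c_{ik}$, and

$$w_{ab}=P(y=a,z=b),\qquad\pi_{ab}=P(y=a)P(z=b),\qquad m_{ab}=w_{ab}+\pi_{ab}.$$

A matching distribution is described by $\nu_{ab}=Q(1,a,b)-pw_{ab}$. These numbers depend on one parameter $t$:

$$\nu_{11}=t,\quad\nu_{10}=c_y-t,\quad\nu_{01}=c_z-t,\quad\nu_{00}=t-c_y-c_z.\tag{9}$$

Each cell $ab$ requires $-pw_{ab}\le\nu_{ab}\le(1-p)w_{ab}$, which confines $t$ to a closed interval $T_{ab}$. We call $t$ feasible if it lies in all four intervals. The data supply one feasible value. Set

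$$\Phi=\sum_{ab}\Psi(pm_{ab},\nu_{ab}).$$

*Step 1: every feasible $t$ gives $I_Q(x;y,z)\lesssim\Phi+\sqrt{\Phi I_{jk}}$.*

By Eq. (8) and $p\le1-p$, we have $I_Q\lesssim\sum\Psi(pw_{ab},\nu_{ab})$, summed over cells with $w_{ab}>0$. Fix a cell, drop its indices, and put $\psi=\Psi(pm,\nu)$. If $w\ge\pi/2$, then $w\ge m/3$ and the cell contributes $\lesssim\psi$.

If $w<\pi/2$, then Eq. (8) gives $I_{jk}\gtrsim\pi\gtrsim m$. Since $|\nu|\le w$, the cell contributes at most $|\nu|\ln(1+1/p)$. Let $\rho=|\nu|/(pm)$, and recall that $\ln(1+u)\le\sqrt u$.

If $\rho\le1$, then $\psi\gtrsim\nu^2/(pm)$, so

$$|\nu|\ln(1+1/p)\lesssim\sqrt p\,\ln(1+1/p)\sqrt{m\psi}\le\sqrt{m\psi}.\tag{10}$$

If $\rho>1$, then $|\nu|\lesssim\psi$. Using $1+1/p\le(1+\rho)(1+m/|\nu|)$, we get

$$|\nu|\ln(1+1/p)\le\psi+|\nu|\ln(1+m/|\nu|)\lesssim\psi+\sqrt{m\psi}.\tag{11}$$

Summing over the cells completes Step 1.

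*Step 2: the feasible $t$ closest to zero gives $\Phi\lesssim s$.*

Eq. (8) gives $\Psi(pq,c_y)+\Psi(pr,c_z)\le2s$. We also have $m_{10},m_{00}\ge q/2$ and $m_{01},m_{00}\ge r/2$, while $m_{11}\le\frac32\min(q,r)\le3m_{ab}$ for the other three cells. By Eq. (9),

$$\Phi\lesssim s+\Psi(pm_{11},t).$$

It remains to bound the last term when $t\ne0$. In that case some interval $T_{ab}$ excludes zero and has $t$ as its point closest to zero. This interval is not $T_{11}$, which contains zero.

Suppose it is $T_{10}$. The value $t'=c_yw_{11}/q$ gives $\nu_{10}=(c_y/q)w_{10}$. Since $c_y/q=P(x=1|y=1)-p$ lies in $[-p,1-p]$, we have $t'\in T_{10}$. Therefore $|t|\le|t'|$, and

$$\Psi(pm_{11},t)\le\Psi(pw_{11},t')=\frac{w_{11}}q\Psi(pq,c_y)\le2s.$$

The case of $T_{01}$ is symmetric.

Suppose it is $T_{00}$. This interval contains $c_y+c_z$, so $|t|\le|c_y|+|c_z|$. If $q,r\ge1/4$, then $m_{11}\ge1/16$ and the bound follows. Otherwise $w_{00}\ge1-q-r\ge1/4$. Since $0\notin T_{00}$, we have $|c_y+c_z|>pw_{00}\ge p/4$, and so $s\gtrsim p$. The chain rule then gives

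$$p\,D_{\rm KL}\big(Q(y,z|x=1)\,\|\,\pi\big)\le s+p\,I_Q(y;z|x=1)\le s+p\ln2\lesssim s.$$

By Eq. (8), $\Psi\big(p\pi_{11},Q(1,1,1)-p\pi_{11}\big)\lesssim s$. Now write

$$t=\big[Q(1,1,1)-p\pi_{11}\big]+p(\pi_{11}-w_{11}).$$

The second term has size at most $pm_{11}$, so it contributes $\lesssim p\lesssim s$ to $\Psi(pm_{11},t)$. This completes Step 2 and proves Eq. (5).

For the synergy bound, label the neurons so that $I_{jk}=I_1$. Then $s\le2I_2$ and ${\rm Syn}\le\Delta S\le4C\sqrt{I_1I_2}$.

### Sharp Constant

To finish Theorem 1, take any sequence of triplets with $0<s\to0$. Pass to a subsequence on which $p$ and the $w_{ab}$ converge. We must show that $\limsup\Delta S/\sqrt s\le\kappa$. In three cases the ratio tends to zero:

- If $q$ or $r$ tends to zero, then $I_{jk}\to0$, and Eq. (5) applies.
- If $p\to0$, use the value of $t$ from Step 2. The terms in Eq. (10) are $o(\sqrt s)$, those in Eq. (11) are $O(s\ln(1/s))$, and the remaining terms are $O(s)$.
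- If the rates have positive limits and at most one $w_{ab}$ tends to zero, then the limiting covariance matrix of $(y,z)$ is nonsingular. Lemma 1 gives $\Delta S=O(s)$.

In the remaining case, the rates have positive limits and two opposite cells vanish. After flipping $z$ if necessary, these are $10$ and $01$, and $q$ and $r$ have the same limit.

The intervals $T_{10}\ni c_y$ and $T_{01}\ni c_z$ intersect, so they share a point $t$ between $c_y$ and $c_z$. For this choice $\nu_{11}$ and $\nu_{00}$ are $O(\sqrt s)$. Hence $t$ is feasible for small $s$, and these two cells contribute $O(s)$. The other two cells satisfy $|\nu_{10}|+|\nu_{01}|=|c_y-c_z|$. By convexity, each contributes

$$w\,D_{\rm KL}(p+\nu/w\,\|\,p)\le|\nu|\max\Big\{\frac{\ln(1/p)}{1-p},\frac{\ln(1/(1-p))}p\Big\}\le\frac{\kappa|\nu|}{\sqrt{p(1-p)}}.$$

Finally, a Taylor expansion gives

$$s=(1+o(1))\frac{c_y^2+c_z^2}{2p(1-p)q(1-q)}\ge(1-o(1))\frac{(c_y-c_z)^2}{p(1-p)}.$$

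The last two displays give the claim. ∎

### Summing over a GSP Network

Write $s_i=I_{ij}+I_{ik}$ for the attachment of neuron $i$, so that $W_G=I_{\rm root}+\sum_is_i$. At most $D$ neurons are attached to any one edge. By the Cauchy–Schwarz inequality,

$$\sum_i\sqrt{s_iI_{jk}}\le\sqrt{W_G\cdot DW_G}.$$

Together with Eqs. (2), (4), and (5), this proves Theorem 2(i) and the upper bound in (ii).

For any $\delta>0$, Theorem 1 and $\Delta S\le\ln2$ give $\Delta S\le(\kappa+\delta)\sqrt s+C_\delta s$ for all triplets. Summing yields $I_G\le(\kappa+\delta)\sqrt{NW_G}+(C_\delta+1)W_G$, which is the upper bound in (iii).

### Populations with Hubs

Take $k\ge2$ hubs $y_1,\dots,y_k$. With probability $1-\varepsilon$ exactly one of them, chosen uniformly, is active. Otherwise all are silent. The other $N-k$ neurons, which we call readers, are independent given the hubs. Each fires with probability $p$ when a hub is active and with certainty when none is. A reader has rate $\bar p=p+\varepsilon(1-p)$, and its covariance with every other neuron is $O(\varepsilon)$.

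Let $G$ join every hub to every other neuron. This network has treewidth $k$, and for $k=2$ it is a GSP network. Any matching $Q$ has $\langle y_ly_{l'}\rangle=0$ for $l\ne l'$. Thus $1-\sum_ly_l$ is the indicator that all hubs are silent, and this event has probability $\varepsilon$. Any matching $Q$ also has $\langle(1-x_i)(1-\sum_ly_l)\rangle=0$, so every reader fires on that event. For the minimizing $Q$ in Eq. (1), the chain rule gives

$$I_G\ge\sum_{\text{readers }i}I_Q(x_i;\bm y)\ge(N-k)\,\varepsilon\ln(1/\bar p).\tag{12}$$

Set $k=2$, $p=1/2$, and $\varepsilon=N^{-1/2}$. Then $I_G=\Omega(\sqrt N)$, while $I_{\rm tree}\le\ln2+O(N\varepsilon^2)=O(1)$. This completes Theorem 2(ii).

For (iii), keep $k=2$ and choose the $p$ that attains $\kappa$. Each reader has covariance $-\varepsilon(1-\varepsilon)(1-p)/2$ with each hub, so $s=(1+o(1))\,\varepsilon^2(1-p)/p$. Choose $\varepsilon$ so that $s$ is just below $\iota$, and let $N\to\infty$. Then $W_G/N\to s$, and Eq. (12) gives $I_G/N\ge(\kappa-o(1))\sqrt\iota$. ∎

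### Attaching Neurons to a Core

General networks have no decomposition like Eq. (2). We instead construct a matching distribution of high entropy, keeping the true distribution on a small core and attaching the other neurons one at a time. The first ingredient is a sign-preserving form of Hoffman's error bound for linear systems [16].

**Lemma 2.** *If $|B|\le n$, then neuron $i$ has a response to $B$ with*

$$\langle|f-p_i|\rangle\le(n+2)!\,\max_{j\in B}|c_{ij}|.$$

*Proof.* For each state $\omega$ of $B$, let $\nu(\omega)=P(x_i=1,\omega)-p_iP(\omega)$. Consider the polyhedron of vectors $\mu$ satisfying

$$\sum_\omega\mu(\omega)=0,\qquad\sum_\omega\mu(\omega)\omega_j=c_{ij}\quad(j\in B),$$

with $\mu\ge0$ where $\nu\ge0$ and $\mu\le0$ where $\nu\le0$. It contains $\nu$ and contains no line. By the decomposition theorem for polyhedra [17], $\nu=\mu+\zeta$, where $\mu$ is a convex combination of vertices and $\zeta$ is a recession direction. Both obey the sign conditions, so $\mu(\omega)$ lies between $0$ and $\nu(\omega)$.

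A vertex has at most $n+1$ nonzero entries, and these solve a nonsingular square system with coefficients in $\{0,1\}$. By Cramer's rule, each has size at most $(n+1)!\max_j|c_{ij}|$. Hence $\sum_\omega|\mu(\omega)|\le(n+2)!\max_j|c_{ij}|$.

Set $f(\omega)=p_i+\mu(\omega)/P(\omega)$, and $f=p_i$ where $P(\omega)=0$. Then $f$ lies between $p_i$ and $P(x_i=1|\omega)$, and it has the required averages. ∎

**Lemma 3.** *Let $G$ be $d$-degenerate, with all rates in $[p_0,1-p_0]$. Put $\sigma=p_0(1-p_0)$ and $\eta=\sigma^4/(8d^2)$. Let $K$ be a set of neurons. For each $i\notin K$, let $f_i$ be a response to its neighbors in $K$, and let $A_i$ be its set of earlier neighbors outside $K$. Define*

$$\delta_i^2=\langle(f_i-p_i)^2\rangle,\qquad\gamma_i=\max_{j\in A_i}|c_{ij}|,$$

*with $\gamma_i=0$ if $A_i$ is empty. If all $\delta_i,\gamma_i\le\eta$, then*

$$I_G\le|K|\ln2+C(d,p_0)\sum_{i\notin K}(\delta_i^2+\gamma_i^2).$$

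*Proof.* Put $\lambda_i=f_i(1-f_i)$ and $\xi_i=x_i-f_i$. Define $Q$ by drawing $\bm x_K$ from $P$ and then, in order, letting each $i\notin K$ fire with probability

$$F_i=f_i+\lambda_i\sum_{j\in A_i}\beta_{ij}\xi_j.$$

We choose the coefficients inductively so that $\sum_j|\beta_{ij}|\le b$, where $b=\sigma^2/d$. Then $F_i\in[0,1]$, because $\lambda_i\le\min(f_i,1-f_i)$.

By induction $E_Q[\xi_i|\bm x_K]=0$. Thus $Q$ matches all rates and all edges that meet $K$, and $E_Q[\xi_i^2|\bm x_K]=\lambda_i\le\frac14$. For any $j\notin K$ earlier than $i$,

$$\big|E_Q[\xi_i\xi_j|\bm x_K]\big|=\lambda_i\Big|\sum_{l\in A_i}\beta_{il}E_Q[\xi_l\xi_j|\bm x_K]\Big|\le\frac b{16}.\tag{13}$$

Matching the edges from $i$ to $A_i$ amounts to solving

$$\sum_{l\in A_i}M_{jl}\beta_{il}=c_{ij}-{\rm Cov}(f_i,f_j)\quad(j\in A_i),\qquad M_{jl}=E_Q[\lambda_i\xi_j\xi_l].$$

The matrix $M$ depends only on coefficients already chosen. Since $f(1-f)$ is 1-Lipschitz and at most $\frac14$, its diagonal entries satisfy

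$$M_{jj}=\langle\lambda_i\lambda_j\rangle\ge\sigma^2-\tfrac14(\delta_i+\delta_j)\ge\sigma^2/2.$$

By Eq. (13) for earlier neurons, the off-diagonal entries of each row have absolute sum at most $db/64=\sigma^2/64$. So $M$ is strictly diagonally dominant, with $\|M^{-1}\|_\infty\le4/\sigma^2$. Each right-hand side has size at most $\gamma_i+\delta_i$. The solution therefore obeys

$$\sum_j|\beta_{ij}|\le\frac{4d}{\sigma^2}(\gamma_i+\delta_i)\le\frac{8d\eta}{\sigma^2}=b,\tag{14}$$

which closes the induction.

By Eq. (1), the chain rule, and Eq. (7),

$$I_G\le|K|\ln2+\frac1\sigma\sum_{i\notin K}E_Q(F_i-p_i)^2.$$

Each expectation is at most $2\delta_i^2+2(\sum_j|\beta_{ij}|)^2$, and Eq. (14) finishes the proof. ∎

### Networks of Bounded Degeneracy

*Proof of Theorem 3.* Constants may now depend on $d$ and $p_0$. Put $H=(2d+2)!$ and $\theta=\eta^2/H$. Let $K_0$ be the set of endpoints of edges with $|c_{ij}|>\theta$. By Pinsker's inequality, $|K_0|\lesssim W_G$.

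Enlarge $K_0$ by repeatedly adding any neuron with more than $2d$ neighbors in the current set. The final set $K$ spans at least $2d(|K|-|K_0|)$ edges, and by degeneracy it spans at most $d|K|$. Hence $|K|\le2|K_0|\lesssim W_G$.

Each $i\notin K$ has at most $2d$ neighbors in $K$, and all its edges have $|c_{ij}|\le\theta$. Let $g_i$ be the largest $|c_{ij}|$ over its neighbors in $K$. If there are none, take $g_i=0$ and $f_i=p_i$. Lemma 2 provides responses with

$$\delta_i^2\le\langle|f_i-p_i|\rangle\le Hg_i\le\eta^2.$$

Since also $\gamma_i\le\theta\le\eta$, Lemma 3 applies.

Each of the sums $\sum_i\gamma_i^2$ and $\sum_ig_i^2$ uses any edge at most once, so each is at most $W_G/8$. The number $n$ of neurons with $g_i>0$ is at most $\min(N,D|K|)$. Thus

$$I_G\lesssim W_G+\sum_ig_i\lesssim W_G+\sqrt{nW_G}.$$

The first claimed bound follows from $n\lesssim DW_G$. The second follows from $n\le N$ and $W_G\le dN\ln2$. The comparison with trees follows from Eq. (4). ∎

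*Proof of Theorem 4.* Use the population with $k$ hubs, $p=1/2$, and $\varepsilon=N^{-1/2}$. Eq. (12) gives the lower bound.

Let $G'$ be any $(k-1)$-degenerate network. At most $k-1$ readers are adjacent to all the hubs, since $G'$ cannot contain the complete bipartite graph $K_{k,k}$. Let the core $K$ consist of these readers and the hubs.

For every other reader, its neighbors in $K$ omit at least one hub. At $\varepsilon=0$, the covariance matrix of any $k-1$ hubs has smallest eigenvalue $1/k^2$, and the readers are fair coins independent of everything else. Lemma 1 therefore gives responses with $\delta_i=O_k(\varepsilon)$. Since $\gamma_i=O(\varepsilon)$, Lemma 3 applies for large $N$ and gives

$$I_{G'}\le(2k-1)\ln2+O_k(N\varepsilon^2)=O_k(1).\qquad∎$$

### Greedy Algorithm

We now prove Theorem 5. By Eq. (3),

$$\max(I_{ij},I_{ik})\le\Delta S(i|jk)\le I_P(x_i;x_j,x_k).\tag{15}$$

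*Comparison with trees.* Number the neurons in the order in which they are added. Let $g_t$ be the gain from adding neuron $t+1$, with $g_1=I_{\rm root}$. Every neuron already added lies on an edge. By Eq. (15) and the choice of root, $g_t\ge I_{ij}$ whenever $i\le t<j$.

Fix $\tau\ge0$, and consider the forest of edges in the best tree with $I_{ij}>\tau$. If neuron $t+1$ is not the earliest in its component, then some edge of that component has $i\le t<j$, and so $g_t>\tau$. The number of such neurons equals the number of edges in the forest. Integrating over $\tau$ gives $\sum_tg_t\ge I_{\rm tree}$. Theorem 2(i) then gives $I_{\rm GSP}\le C\sqrt N\,I_{\rm greedy}$.

*A hard population.* Let $\varepsilon=N^{-1/2}$, and let $q>0$ be a small constant. Draw the neurons as follows.

1. Draw $(y,z)$ with $P(1,1)=q-\varepsilon$ and $P(1,0)=P(0,1)=\varepsilon$.
2. Draw $(u,u')$ subject to $u\ge z$ and $u'\ge y$, with relative weight $3$ if $u=u'$ and $1$ otherwise.
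3. Set $v=u-z$ and $v'=u'-y$.
4. Let each of $N-6$ readers equal $y$ if $y\ne z$, and be an independent fair coin otherwise.

Let $G$ be the GSP network with root $(yz)$ in which $u$ is attached to $(yz)$, $u'$ to $(uy)$, $v$ to $(uz)$, $v'$ to $(u'y)$, and every reader to $(yz)$. For a reader, the constraint $\langle x_i(y-z)\rangle=\varepsilon$ forces $x_i=1$ whenever $(y,z)=(1,0)$. Hence $I_G\ge(N-6)\varepsilon\ln2=\Omega(\sqrt N)$.

*The greedy run.* As $\varepsilon$ and then $q$ tend to zero, the relevant informations separate into three levels:

- $I(u;v)$ and $I(u';v')$ tend to $\ln2$.
- The information between a member of one of these pairs and one or both members of the other tends to $\ln2-h(1/4)\approx0.13$, where $h$ is the binary entropy.
- The entropy $h(q)$ of $y$ and of $z$ tends to zero.

Fix $q$ small enough to separate these levels, and take $N$ large. The gain from any reader is at most $I_P(x_i;y,z)=2\varepsilon\ln2<h(q)$.

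By symmetry, assume that the algorithm starts with $(uv)$. By Eq. (15), it next adds one of $u'$ and $v'$, and then attaches the other to an edge containing the first. So both $(uv)$ and $(u'v')$ become edges.

The pairwise statistics force $\langle(u-v-z)^2\rangle=0$. Attaching $z$ to $(uv)$ therefore gains its full entropy $h(q)$, and the same holds for $y$ and $(u'v')$. These two neurons are added next, each with gain $h(q)$. By Eq. (15), each must be a function of the two neurons to which it is attached.

When $z=1$ we have $(u,v)=(1,0)$, while $(y,u',v')$ takes each of the values $(1,1,0)$, $(0,1,1)$, and $(0,0,0)$ with positive probability. So $y$ is not a function of $z$ and any one of $u,v,u',v'$. The same holds with $y$ and $z$ exchanged. The edge $(yz)$ is therefore never created.

At $\varepsilon=0$, every neuron is nonconstant, and no pair other than $(y,z)$ is almost surely equal or almost surely opposite. Every other pair thus has a nonsingular covariance matrix, and there are only finitely many types of pairs. A reader has covariance $O(\varepsilon)$ with every other neuron, so by Lemma 1 its gain is $O(\varepsilon^2)$. Hence

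$$I_{\rm greedy}\le6\ln2+O(N\varepsilon^2)=O(1).$$

*Finite parameters.* The distribution above is a product of a positive function of $(y,z)$, a positive function of $(u,u')$, the indicators of $u-v=z$ and $u'-v'=y$, and the conditional distributions of the readers. Replace the indicators by $e^{-\beta(u-v-z)^2}$ and $e^{-\beta(u'-v'-y)^2}$, and let each reader fire with probability $1/(1+e^{-\beta(y-z)})$. After normalization, this is an Ising model $P_\beta$ on $G$ with finite parameters, and $P_\beta\to P$ as $\beta\to\infty$.

Each $\Delta S$ is continuous in the data, because it is the minimum of a continuous function over a feasible interval for $t$ whose endpoints vary continuously. For fixed $N$ there are finitely many possible runs. Any run that is greedy for arbitrarily large $\beta$ is therefore greedy for $P$, and its information converges to its value under $P$. Both bounds thus hold for $P_\beta$ once $\beta$ is large. ∎
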